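# Three Outcomes Decide the Complexity of Bimatrix Games with a Fixed Outcome Set

Claude

*Autonomous unpublished manuscript*

A Complete Dichotomy, One-Saddle Approximation, and Conditional Thresholds

**Abstract**

Fix a set $\Gamma$ of rational payoff pairs in $[0,1]^2$, and consider the bimatrix games whose cells all lie in $\Gamma$. We classify these games for every $\Gamma$. If any three outcomes in $\Gamma$ are collinear or include one that is best for both players, then one scan and one zero-sum game give an exact Nash equilibrium. Otherwise three outcomes simulate all bimatrix games with a constant-factor loss in regret, and the problem is PPAD-complete.

The classification is quantitative. The same algorithm has regret at most an explicit geometric quantity $w(\Gamma)$. Under the Exponential Time Hypothesis for PPAD, no polynomial-time algorithm improves this by more than an absolute constant factor, for any $\Gamma$. Under the same hypothesis, the threshold for the outcomes $(1,0),(0,1),(1-\gamma,1-\gamma)$ is exactly $\gamma$ for all sufficiently small rational $\gamma>0$.

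The hardness extends to common-kernel games with binary kernels. For any fixed number of players, the same test on triples shows that an outcome set either simulates all bimatrix games or reduces to two-team zero-sum games.

# 1 Introduction

A restriction on payoffs can make equilibria easy to compute, as in zero-sum games. It can also leave the problem as hard as before, as in win-lose games. Gondauri's common-kernel games [1] show a third behavior. They are the symmetric games whose payoff pairs lie in the rhombus with vertices
$$(1,0),\quad(0,1),\quad(1/3,1/3),\quad(2/3,2/3).$$
One saddle problem gives regret $1/5$ on this class, although exact symmetric equilibria remain hard. This paper determines what happens when the rhombus is replaced by an arbitrary set.

An *outcome* is a payoff pair, and a *$\Gamma$-game* is a game with all outcomes in $\Gamma$. An outcome is *dominant* in a set if it maximizes every player's payoff over that set. Call $\Gamma$ **flat** if each of its three-element subsets is collinear or has a dominant outcome.

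For a finite nonempty set $S$ of outcomes, define
$$\delta(S)=\min_{o\in S}\ \max_{o'\in S,\ i\in\{1,2\}}(o'_i-o_i),$$
$$\omega(S)=\min_{\theta\in[0,1]}\ \max_{o,o'\in S}\big[\theta(o_1-o_1')+(1-\theta)(o_2-o_2')\big].$$
The first quantity measures how far $S$ is from having a dominant outcome. The second measures how far it is from having a constant weighted sum. Put
$$w(\Gamma)=\sup_{S\subseteq\Gamma\text{ finite}}\min\{\delta(S),\omega(S)\}.$$

Let $\varepsilon^*(\Gamma)$ be the infimum of the regret guarantees attainable in deterministic polynomial time on $\Gamma$-games. Let $\varepsilon^*_{\rm all}$ be the same quantity for unrestricted payoffs in $[0,1]$. We prove, with no complexity assumption, that
$$\frac{\varepsilon^*_{\rm all}}{1216}\,w(\Gamma)\ \le\ \varepsilon^*(\Gamma)\ \le\ w(\Gamma),\tag{1}$$
and that $w(\Gamma)=0$ exactly when $\Gamma$ is flat.

**Why finite sets are the difficulty.** A set with interior contains a scaled copy of every game. With three outcomes, payoffs must instead be imitated by lotteries, and the players themselves must supply the randomness. They may then bias the lotteries to their common advantage. Our construction adds zero-sum wagers through which a deviating player collects whatever such a bias would gain.

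**Contributions and scope.**

| Result | Nature | Assumption | Output |
|---|---|---|---|
| Theorem 4.1 | unconditional | any $\Gamma$ | regret at most $w(\Gamma)$ |
| Theorems 5.3, 5.4 | unconditional | any $\Gamma$ | polynomial/PPAD-complete dichotomy, and (1) |
| Corollary 5.5 | unconditional | binary kernels | simulation of all bimatrix games |
| Theorem 5.6 | unconditional | fixed number of players | team structure, or simulation of all bimatrix games |
| Corollary 7.2 | conditional | ETH for PPAD | $\varepsilon^*(\Gamma)=\Theta(w(\Gamma))$ |
| Corollary 7.3 | conditional | ETH for PPAD, small $\gamma$ | exact threshold $\gamma$ |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithm and the geometry. Sections 5 and 6 contain the reductions, and Section 7 collects their conditional consequences. Sections 8–10 give examples, limitations, and conclusions.

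# 2 Related literature and the specific research gap

## 2.1 Approximation algorithms and lower bounds

The best published polynomial-time guarantees known to us are about $0.30954$ for general bimatrix games [2] and $1-1/\sqrt2$ for symmetric games [3], each up to an arbitrarily small additive constant. Every constant error can be reached in quasi-polynomial time [4]. Rubinstein [5] showed that this running time is essentially necessary under ETH for PPAD. The auxiliary game $R-C$ used below comes from Bosse, Byrka, and Markakis [6].

## 2.2 Restricted payoffs

Abbott, Kane, and Valiant [7] reduced general games to win-lose games. Chen, Teng, and Valiant [8] extended this to inverse-polynomial approximation. Symmetric and sparse win-lose games are treated in [9] and [10], and multiplayer ranking games in [11]. These results concern particular outcome sets.

Adler, Daskalakis, and Papadimitriou [12] proved that games which are strictly competitive over all mixed profiles are affine variants of zero-sum games. Our theorem shows that strict competition over pure outcomes permits full hardness, already with three outcomes. The form of the classification is modeled on Schaefer's dichotomy for satisfiability [13].

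## 2.3 Selectors, lotteries, and the novelty boundary

Subset bets that penalize nonuniform play go back to Althöfer [14]. They are used in [5], and their full-subset form is calibrated in [1]. Adding the players' coins modulo an integer is the jointly controlled lottery of Aumann, Maschler, and Stearns [15].

**Precise novelty statement.** The algorithm combines standard observations. To our knowledge, the new contributions are the simulation by an arbitrary non-flat triple, the resulting classifications, and the matching lower bounds. The main new device is a wager that detects correlation between a coin and the simulated action. A subset selector on the coin alone does not detect it.

# 3 Definitions and computational framework

Outcome sets are nonempty subsets of $([0,1]\cap\mathbb Q)^k$, with $k=2$ except in Section 5.4. They may be infinite. The set $\Gamma$ is fixed, and the input is an explicit $\Gamma$-game. Polynomial bounds for reductions may depend on the three outcomes used.

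For a game $G=(R,C)$ and mixed strategies $x,y$, write $R(x,y)=x^{\mathsf T}Ry$ and
$$r_1^G=\max_iR(i,y)-R(x,y),\qquad r_2^G=\max_jC(x,j)-C(x,y).$$
Set $\rho_G=\max\{r_1^G,r_2^G\}$ and $\operatorname{gap}_G=r_1^G+r_2^G$. An $\varepsilon$-ANE is a profile with $\rho_G\le\varepsilon$. With more players, $\rho_G$ is again the largest regret.

A *$q$-grid game* is an $N\times N$ game with payoffs in $\{0,1/q,\dots,1\}$. Rounding payoffs down to this grid changes each regret by at most $1/q$.

We use the theorem of Chen, Deng, and Teng [16]: finding a $1/N$-ANE of an $N\times N$ game with payoffs in $[0,1]$ is PPAD-hard. Exact bimatrix equilibrium is in PPAD.

# 4 Outcome geometry and the one-saddle algorithm

## 4.1 The upper bound

**Algorithm 1: Scan-and-Saddle.** Given $(R,C)$ with outcome set $S$: (1) find a cell whose outcome attains $\delta(S)$; (2) compute a saddle point of $R-C$, with the row player maximizing; (3) return the profile with smaller regret.

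**Theorem 4.1** (One-saddle guarantee)**.** *Algorithm 1 runs in polynomial time and returns a $w(\Gamma)$-ANE of every $\Gamma$-game.*

*Proof.* The pure profile has regret at most $\delta(S)$. Let $\theta$ attain $\omega(S)$ and put $E=\theta R+(1-\theta)C$. Then
$$R=E+(1-\theta)(R-C),\qquad C=E-\theta(R-C).$$
At the saddle point, neither player gains from the second term by deviating. The first term varies by at most $\omega(S)$. □

## 4.2 A triple witnesses the width

Call $(a,b,c)$ an *admissible triple* if it can be written as
$$a=o+(\alpha,-\beta),\qquad b=o+(-\alpha,\beta),\qquad c=o+(\alpha s,\beta t),\tag{2}$$
with $\alpha,\beta>0$ and $s+t<0$. Thus the players disagree about $a$ and $b$, and $c$ lies strictly below the line through them. Define its *quality* as
$$Q=\min\{\alpha,\beta\}\,\frac{|s+t|}{1+|s|+|t|}.$$

**Lemma 4.2** (Three-point witness)**.** *If $w=\min\{\delta(S),\omega(S)\}>0$, then $S$ contains an admissible triple with $Q\ge w/16$.*

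*Proof.* Let $p$ maximize the first coordinate on $S$, and let $p'$ maximize the second. Put $X=p_1-p_1'$, $Y=p_2'-p_2$, and $\mu=\min\{X,Y\}$. Since $\delta(S)\ge w$, we have $\mu\ge w$.

Shift and scale the axes so that $p=(1,0)$ and $p'=(0,1)$. Every outcome $(x,y)$ then has $x,y\le1$. Taking $\theta=Y/(X+Y)$ in the definition of $\omega$ shows that $x+y$ varies on $S$ by at least $w(X+Y)/(XY)\ge w/\mu$. Hence some outcome $p''=(x,y)$ has
$$|e|\ge\frac{w}{2\mu},\qquad e:=x+y-1.$$

Suppose $e<0$, and use $(p,p',p'')$. Here $\min\{\alpha,\beta\}=\mu/2$ and $|s+t|=2|e|\ge w/\mu$. Since $s,t\le1$ and $s+t<0$, we have $|s|+|t|\le2+|s+t|$. Therefore
$$Q\ge\frac\mu2\cdot\frac{w/\mu}{3+w/\mu}\ge\frac w8.$$

Suppose $e>0$. Since $\delta(S)\ge w$, one of $X(1-x)$ and $Y(1-y)$ is at least $w$. By symmetry between the players, assume $Yz\ge w$, where $z=1-y$. Note that $x=e+z$. Use $(p'',p',p)$, for which
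$$\alpha=\frac{Xx}2,\quad\beta=\frac{Yz}2,\quad s=\frac2x-1,\quad t=1-\frac2z.$$
Then $s+t=-2e/(xz)<0$ and $1+|s|+|t|\le4/z$, so
$$Q\ge\frac14\min\left\{Xe,\ \frac{Yze}{z+e}\right\}.$$
Both $Xe$ and $Ye$ are at least $w/2$, and $ze/(z+e)\ge\frac12\min\{z,e\}$. Thus $Q\ge w/16$. □

**Corollary 4.3** (Recognition)**.** *The following are equivalent: $\Gamma$ is not flat; $w(\Gamma)>0$; $\Gamma$ contains an admissible triple.*

*Proof.* A noncollinear triple without a dominant outcome has $\delta,\omega>0$. Positive width gives an admissible triple by Lemma 4.2. An admissible triple is noncollinear and has no dominant outcome. □

# 5 Three-outcome simulation and the dichotomy

## 5.1 The wager table

Fix rationals $s$ and $K>0$, and an integer
$$m\ge12(1+|s|)+6K.\tag{3}$$
Give three symbols the *scores* $Z(a)=1$, $Z(b)=-1$, and $Z(c)=s$. The input consists of matrices $A,W\in[0,1]^{N\times N}$ whose entries are multiples of $1/q$. We build a table over $\{a,b,c\}$ in which $A$ controls the mean score and $W$ controls the frequency of $c$.

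**Actions.** Each action consists of a *label*, a *coin*, and a *wager*. Row and column labels are $i,j\in[N]$. The coins are $(h,u,g)$ and $(h',u',g')$ in $\mathbb Z_m\times\mathbb Z_q\times\mathbb Z_{2L}$, where $L$ is chosen below. We call $h$ and $h'$ the *stations*. Put
$$D(i,u;j,u')=\mathbf 1\big[(u+u')\bmod q<qW_{ij}\big].$$
Averaging over either $u$ or $u'$ gives $W_{ij}$.

For a function $f(j,h',u')$, let $f^\circ$ be $f$ minus its average over $(h',u')$ with $j$ fixed.

A row wager consists of a set $I\subseteq\mathbb Z_m$, a sign $\sigma\in\{\pm1\}$, and a map
$$\pi:\mathbb Z_m\to([N]\times\mathbb Z_q)\cup\{\bot\}.$$
Let $f_\pi(j,h',u')=D(\pi(h');j,u')$, with value zero when $\pi(h')=\bot$. A column wager is a set $I'\subseteq\mathbb Z_m$. The returns of these wagers are
$$F=\frac13\left(\mathbf 1[h'\in I]-\frac{|I|}m\right)+\frac{\sigma K}m f_\pi^\circ(j,h',u'),\qquad
F'=\frac13\left(\mathbf 1[h\in I']-\frac{|I'|}m\right).$$
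Each side has a null wager, with return identically zero.

**Cells.** Place $c$ in a cell exactly when $h=h'$ and $D=1$. The other cells are filled in three steps.

First assign every cell the preliminary score
$$Z_0=\frac KmA_{ij}+F-F',\qquad |Z_0|\le\frac23+\frac{2K}m\le1.$$

Next fix the labels, wagers, $u$, and $u'$. This leaves an $m\times m$ block indexed by $(h,h')$. If $D=0$, put $Z_1=Z_0$. If $D=1$, let $d_h=Z_0(h,h)-s$, put $Z_1(h,h)=s$, and for $h\ne h'$ put
$$Z_1(h,h')=Z_0(h,h')+\frac{d_h+d_{h'}}{m-2}-\frac{\sum_\ell d_\ell}{(m-1)(m-2)}.$$
The off-diagonal additions in row $h$ sum to $d_h$, and so do those in column $h$. Hence **every row sum and column sum of the block is preserved**. Since $m\ge10$, each addition has magnitude at most
$$\frac{3m-2}{(m-1)(m-2)}(1+|s|)\le\frac{4(1+|s|)}m.$$
By (3), $|Z_1|\le1$ outside the $c$-cells.

Finally, let $L=O(q)$ be a common denominator of these scores. Outside the $c$-cells, place $a$ if $(g+g')\bmod2L<L(1+Z_1)$, and place $b$ otherwise. Averaging the score over either $g$ or $g'$ gives $Z_1$.

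For fixed $s,K,m$, the table is built in time polynomial in $N$ and $q$.

**Lemma 5.1** (Uniform coins)**.** *Fix any action of the opposite side.*

*(a) A row with a fixed label and wager and a uniform coin has $\mathbb EZ=\frac KmA_{ij}+F$.*

*(b) A column with a fixed label and wager and a uniform coin has $\mathbb EZ=\frac KmA_{ij}-F'$ and $\Pr[c]=W_{ij}/m$.*

*Proof.* Averaging over the last coin coordinate replaces $Z$ by $Z_1$. Averaging over the station then replaces $Z_1$ by $Z_0$. The function $F'$ has mean zero over $h$, and $F$ has mean zero over $(h',u')$. The formula for $\Pr[c]$ follows from the definition of $D$. □

Now let $x,y$ be arbitrary mixed strategies on the table. Within each strategy, labels, coins, and wagers may be correlated in any way. Let $\bar x,\bar y$ be the label marginals. Let $d,d'$ be the total-variation distances of the row and column station marginals from uniform. Define
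$$P=\Pr_{x,y}[c],\qquad\bar P=\frac{W(\bar x,\bar y)}m,\qquad\Phi=\max\mathbb E_yF,\qquad\Phi'=\max\mathbb E_xF',$$
where the maxima are over wagers. The difference $P-\bar P$ is the bias of the lottery.

**Lemma 5.2** (Wagers collect the bias)**.** *Every profile satisfies*
$$\Phi+\Phi'\ge K(\bar P-P).\tag{4}$$
*If $K\le2$, $m=100$, and $P\le1/10$, then also*
$$\Phi+\Phi'\ge K(P-\bar P).\tag{5}$$

*Proof.* Let $p_\ell$ and $p'_\ell$ be the station probabilities under $x$ and $y$. Put
$$\varphi(j,\ell,u')=\mathbb E_x[D(i,u;j,u')\mid h=\ell],$$
with value zero if $p_\ell=0$. Split $p_\ell\varphi=\psi_1+\psi_2$, where
$$\psi_1=\min\{p_\ell,1/m\}\,\varphi,\qquad\psi_2=(p_\ell-1/m)_+\,\varphi.$$
The function $p_\ell\varphi$ is the probability of a $c$-cell against the column data $(j,\ell,u')$. Its average over $(\ell,u')$ is $W(\bar x,j)/m$. Therefore
$$P-\bar P=\mathbb E_y\psi_1^\circ+\mathbb E_y\psi_2^\circ.\tag{6}$$

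Choose $\pi$ at random. With probability $\min\{1,mp_\ell\}$, draw $\pi(\ell)$ from the law of $(i,u)$ under $x$ given $h=\ell$. Otherwise set $\pi(\ell)=\bot$. Then $\mathbb E_\pi f_\pi=m\psi_1$. The best sets $I$ and $I'$ earn $d'/3$ and $d/3$. Choosing the better sign gives
$$\Phi+\Phi'\ge\frac{d+d'}3+K\,|\mathbb E_y\psi_1^\circ|.\tag{7}$$

Since $0\le\varphi\le1$, $\sum_\ell(p_\ell-1/m)_+=d$, and $p'_\ell\le1/m+d'$, we have
$$-\frac dm\le\mathbb E_y\psi_2^\circ\le d\left(\frac1m+d'\right).\tag{8}$$
Equations (6)–(8) and $K/m\le1/3$ prove (4).

For (5), let $\Delta=d+d'$. If $\Delta\ge3/5$, then (7) gives $\Phi+\Phi'\ge1/5\ge KP$. Otherwise
$$Kd\left(\frac1m+d'\right)\le\frac\Delta{50}+\frac{\Delta^2}2\le\frac\Delta3,$$
and (6)–(8) again suffice. □

## 5.2 Simulation and classification

**Theorem 5.3** (Three outcomes simulate every game)**.** *Fix a rational admissible triple of quality $Q$. From a $q$-grid game $G$ one can construct, in time polynomial in $N$ and $q$, a game $H$ using only these three outcomes such that every profile satisfies*
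$$\rho_H(x,y)\ge\frac Q{76}\operatorname{gap}_G(\bar x,\bar y).$$

*Proof.* Use the parameters in (2). Put $K=-(s+t)$, $M=1+|s|+|t|$, and $m=\lceil18M\rceil$. Then (3) holds and $m\le19M$. Build the table, with denominator $2q$, for
$$A_{ij}=R_{ij}/2,\qquad W_{ij}=1-(R_{ij}+C_{ij})/2.$$
Read its symbols as the three outcomes.

Subtract $o$ and divide the two payoffs by $\alpha$ and $\beta$. The row payoff becomes $Z$, and the column payoff becomes $-Z-K\mathbf 1[c]$. Their expected sum at $(x,y)$ is $-KP$.

By Lemma 5.1, the two players have deviations earning, respectively,
$$\frac K{2m}\max_iR(i,\bar y)+\Phi,\qquad\frac K{2m}\Big(\max_jC(\bar x,j)-2\Big)+\Phi'.$$
Add these and subtract the current payoff sum. By (4),
$$\frac{r_1^H}\alpha+\frac{r_2^H}\beta\ge\frac K{2m}\Big(\max_iR(i,\bar y)+\max_jC(\bar x,j)-2\Big)+K\bar P=\frac K{2m}\operatorname{gap}_G(\bar x,\bar y).$$
The left side is at most $2\rho_H/\min\{\alpha,\beta\}$, and $m\le19M$. □

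**Theorem 5.4** (Dichotomy and approximation law)**.** *Let $\Gamma\subseteq([0,1]\cap\mathbb Q)^2$.*

*(a) If $\Gamma$ is flat, Algorithm 1 finds an exact equilibrium of every $\Gamma$-game.*

*(b) Otherwise, finding an exact equilibrium is PPAD-complete. For every fixed $\nu>0$, finding an $n^{-\nu}$-ANE of an $n\times n$ $\Gamma$-game is PPAD-hard.*

*(c) In both cases, (1) holds.*

*Proof.* Part (a) follows from Theorem 4.1 and Corollary 4.3.

For (b), fix an admissible triple in $\Gamma$. Round an instance from [16] to the grid with $q=2N$, and apply Theorem 5.3. A $Q/(152N)$-ANE of $H$ then yields a $1/N$-ANE of the original game. Duplicating actions preserves regrets. We may thus pad $H$ to a polynomial size $n$ with $n^{-\nu}\le Q/(152N)$.

For (c), the upper bound is Theorem 4.1. Take a finite $S\subseteq\Gamma$ with $w=\min\{\delta(S),\omega(S)\}>0$. By Lemma 4.2 and Theorem 5.3, a polynomial-time guarantee $\varepsilon$ on $\Gamma$-games gives the guarantee $1216\varepsilon/w+1/q$ on all games, for every fixed $q$. Let $q\to\infty$ and take the supremum over $S$. □

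In particular, a polynomial-time approximation scheme for one non-flat outcome set would give one for all bimatrix games.

## 5.3 Binary common-kernel games

The common-kernel game of $T$ is $(R_T,R_T^{\mathsf T})$, where $R_T=(J+2T-T^{\mathsf T})/3$ and $J$ is the all-ones matrix. Binary kernels give the extreme points of this class [1].

**Corollary 5.5** (Binary kernels suffice)**.** *From a $q$-grid game $G$ one can construct, in time polynomial in $N$ and $q$, a binary kernel $T$ with $T_{ij}T_{ji}=0$ for all $i,j$. Every $\varepsilon$-ANE of its common-kernel game, symmetric or not, yields a $1800\varepsilon$-ANE of $G$ in polynomial time.*

*Proof.* Apply the construction of Theorem 5.3 to $(1,0),(0,1),(1/3,1/3)$. Here $s=t=-1/3$, $K=2/3$, and $m=30$. Use the normalized payoffs of that proof, increased by $K/2$, and call the resulting game $H=(R',C')$. Then $c=(0,0)$, payoff sums are at most $K$, and $\operatorname{gap}_H\ge\operatorname{gap}_G/90$. By Lemma 5.1, each player can earn at least $K/2-K/m\ge2K/5$ against every strategy.

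Take the standard block symmetrization, with row payoff matrix
$$\begin{pmatrix}0&R'\\C'^{\mathsf T}&0\end{pmatrix}.$$
In the original units, this is the common-kernel game whose kernel indicates the cells with outcome $(1,0)$.

Consider an $\varepsilon$-ANE, and let $\widehat g\le4\varepsilon$ be its normalized gap. We may assume $\varepsilon\le1/30$, since otherwise the claim is trivial. Suppose the first player uses rows of $H$ with probability $p$, and the second uses columns of $H$ with probability $p'$. Put $\theta=pp'+(1-p)(1-p')$.

Each best response earns at least $K/5$, while the current payoff sum is at most $\theta K$. Hence $\widehat g\ge(2/5-\theta)K$, which forces $\theta\ge1/5$.

Let each player keep her block probabilities and best respond within each block. This shows that
$$\widehat g\ge pp'g_1+(1-p)(1-p')g_2,$$
where $g_1,g_2$ are the gaps in $H$ of the two conditional profiles. One of these gaps is at most $5\widehat g\le20\varepsilon$. Take the label marginals of that profile. □

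## 5.4 More players

The definition of flatness applies unchanged in $\mathbb Q^k$. In a *two-team zero-sum game*, there is a function $U$ such that each player receives $U$, $-U$, or a constant.

**Theorem 5.6** (Any fixed number of players)**.** *Fix $k\ge2$ and $\Gamma\subseteq([0,1]\cap\mathbb Q)^k$.*

*(a) If $\Gamma$ is flat, each $\Gamma$-game either has a dominant outcome or is a two-team zero-sum game up to positive affine changes of payoffs.*

*(b) Otherwise there is a constant $C_\Gamma$ and a construction, polynomial in $N$ and $q$, from $q$-grid bimatrix games $G$ to $\Gamma$-games $H$. Each profile of $H$ yields a profile of $G$ with $\rho_G\le C_\Gamma\rho_H$.*

*Proof.* For (a), suppose the game has no dominant outcome. It then has two distinct Pareto-maximal outcomes $a,b$. No triple of its outcomes containing both has a dominant member. By flatness, all its outcomes lie on the line through $a$ and $b$, which gives the team structure.

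For (b), take a noncollinear triple without a dominant outcome. Let $B_i$ be the set of player $i$'s best outcomes in the triple, so $\bigcap_iB_i=\varnothing$. Players not used below receive a single action.

Suppose two players have disjoint best sets and the projection onto their payoffs is noncollinear. Then Corollary 4.3 and Theorem 5.3 apply.

In all other cases, we claim that three players can be normalized so that
$$a=(1,-1,0),\qquad b=(-1,1,0),\qquad c=(s,t,-1),\qquad\kappa:=s+t\ge0.\tag{9}$$
First suppose $B_1\cap B_2=\varnothing$. The second payoff is then a decreasing affine function of the first. Since the triple is noncollinear, some third payoff is an affine function of neither. The set $B_3$ must meet both $B_1$ and $B_2$, as the earlier case is excluded. It is not the whole triple. This gives (9) with $\kappa=0$.

Otherwise the sets $B_i$ intersect pairwise and have empty total intersection. All three two-element subsets must then occur among them. This gives (9) with $s=t=1$.

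Now build the table with $K=1$, $A=R$, $W=J-C$, and a fixed $m$ satisfying (3). Player 1 chooses a row. Player 2 chooses a column wager and a coin. Player 3 chooses a column label and a coin. The column's coin is the sum of these two coins, so either player can make it uniform. Their mixed strategies induce a column distribution $y$ independent of the row distribution $x$.

The normalized payoffs are $Z$, $\kappa\mathbf 1[c]-Z$, and $-\mathbf 1[c]$. By Lemma 5.1, the players have deviations earning
$$\frac{\max_iR(i,\bar y)}m+\Phi,\qquad\kappa\bar P-\frac{R(\bar x,\bar y)}m+\Phi',\qquad-\bar P+\frac{r_2^G}m.$$
With weights $1,1,1+\kappa$, their current payoffs sum to $-P$. The weighted sum of their regrets is therefore at least
$$\frac{r_1^G+(1+\kappa)r_2^G}m+\Phi+\Phi'+P-\bar P.$$
By (4), this is at least $\operatorname{gap}_G(\bar x,\bar y)/m$. □

*Remark 5.7* (Three players). When a team faces a single adversary, an $\varepsilon$-ANE can be found in time polynomial in the input size and $1/\varepsilon$ [17]. For $k=3$, every flat set therefore has a fully polynomial approximation scheme. For every other set, inverse-polynomial approximation is PPAD-hard.

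# 6 Sharp calibration near a dominant outcome

For one family, the constant-factor loss can be removed. Let
$$\Gamma_\gamma=\{(1,0),(0,1),(1-\gamma,1-\gamma)\}.$$
Algorithm 1 has regret at most $\gamma$ on this class. Either the third outcome occurs, or the game is constant-sum.

**Theorem 6.1** (Any strict improvement simulates all games)**.** *Fix a rational $0<\gamma\le1/8000$. From a $q$-grid game $G$ one can construct a $\Gamma_\gamma$-game $H$ in time polynomial in $N$ and $q$. Every profile with $\rho_H<\gamma$ yields an $800\gamma$-ANE of $G$ in polynomial time.*

*Proof.* Normalize payoffs by $u\mapsto2u-1$. Then $s=1-2\gamma$, and the payoff sum is $K\mathbf 1[c]$ with $K=2-4\gamma\in[1,2]$. Build the table with $m=100$, $A=R/2$, and $W=(R+C)/2$.

Give each player additional *guessing actions*, each naming two stations. Against a table action, a guess earns $1$ if it names the opponent's station and $-1/20$ otherwise. The opponent earns the negative of this amount. Two guesses earn zero against each other. Guesses carry a last coin coordinate as in Section 5.1, and we take $20\mid L$. These scores are then realized by $a$ and $b$. Every deviation below uses a uniform last coin coordinate.

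Fix a profile, with normalized gap $\widehat g\le4\rho_H$. Let $e,e'$ be the row and column probabilities of guessing, and put $z=(1-e)(1-e')$. Let $x,y$ be the conditional strategies on table actions, chosen arbitrarily if undefined. The quantities $P,\bar P,\Phi,\Phi'$ refer to $(x,y)$. The current payoff sum is $zKP$. We prove
$$\widehat g\ge\min\left\{\frac{\operatorname{gap}_G(\bar x,\bar y)}{200},\ 4\gamma,\ \frac1{2000}\right\}.\tag{10}$$
If $\rho_H<\gamma$, the first term must attain this minimum, and the theorem follows.

Note that a table action with a uniform coin earns $1/20-(21/20)(2/100)>1/40$ against every guess.

*Case 1: $P\le1/10$.* By Lemma 5.1, there are uniform-coin deviations whose payoffs against $y$ and $x$ are
$$U=\frac K{200}\max_iR(i,\bar y)+\Phi,\qquad V=\frac K{200}\max_jC(\bar x,j)+\Phi'.$$
Both are nonnegative. By (5), $U+V-KP\ge\operatorname{gap}_G/200$. Hence
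$$\widehat g\ge z(U+V-KP)+\frac{e+e'}{40}\ge z\,\frac{\operatorname{gap}_G}{200}+\frac{1-z}{40}.$$

*Case 2: $z<1/100$.* A uniform coin with a null wager earns a nonnegative payoff against table actions. Thus
$$\widehat g\ge\frac{1-z}{40}-2z>\frac1{2000}.$$

*Case 3: $P>1/10$ and $z\ge1/100$.* Let each player guess the opponent's two likeliest stations, and let $U,V$ be the payoffs against $y,x$. A $c$-cell requires equal stations, so each station marginal has an atom of mass at least $P$. It follows that $U,V\ge1/20$.

Sort both station marginals in decreasing order, and let $v$ be their average. Put $\tau=v_1+v_2$. By the rearrangement and arithmetic–geometric mean inequalities,
$$P\le\sum_\ell v_\ell^2\le v_1^2+v_2(1-v_1)\le\max\{\tau^2,\tau/2\}.$$
The last step uses convexity in $v_2\in[0,\tau/2]$ with $\tau$ fixed. In particular $\tau\ge1/5$, and
$$U+V-KP\ge\frac{21}{10}\tau-\frac1{10}-K\max\{\tau^2,\tau/2\}.$$
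On $[1/5,1/2]$, the right side is at least $3/25$. On $[1/2,1]$ it is concave, and at $\tau=1$ it equals $4\gamma$. So it is always at least $4\gamma$.

Since $1-e$ and $1-e'$ are at least $1/100$,
$$\widehat g\ge z(U+V-KP)+e(1-e')U+e'(1-e)V\ge4\gamma z+\frac{1-z}{2000}.$$
This proves (10) in every case. □

# 7 Conditional approximation thresholds

Sections 4–6 use no complexity assumption. The running-time bounds in this section require one.

**Assumption 7.1** (ETH for PPAD)**.** *End-of-Line instances of size $n$ require time $2^{\widetilde\Omega(n)}$.*

Under this assumption, Rubinstein [5, Theorem 1.2] gives a constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-ANE of an $N\times N$ game requires time $N^{\log^{1-o(1)}N}$.

**Corollary 7.2** (Optimality up to an absolute constant)**.** *Under Assumption 7.1, let $\Gamma$ be a non-flat set of payoff pairs, and fix $0\le\varepsilon<\varepsilon_0w(\Gamma)/1216$. Finding an $\varepsilon$-ANE of an $n\times n$ $\Gamma$-game requires time $n^{\log^{1-o(1)}n}$. Consequently $\varepsilon^*(\Gamma)=\Theta(w(\Gamma))$ for all $\Gamma$, with constants independent of $\Gamma$.*

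*Proof.* In the proof of Theorem 5.4(c), choose $S$ and a constant $q$ so that $1216\varepsilon/w+1/q\le\varepsilon_0$. The size grows only polynomially, which preserves the form of the time bound. □

In the same way, Assumption 7.1 rules out a polynomial-time approximation scheme for binary common-kernel games and for every non-flat $k$-player outcome set.

**Corollary 7.3** (An exact threshold)**.** *Under Assumption 7.1, fix a rational $\gamma$ with $0<\gamma\le\min\{1/8000,\varepsilon_0/1600\}$. On $\Gamma_\gamma$-games, regret at most $\gamma$ is attainable in polynomial time, while regret strictly below $\gamma$ requires time $n^{\log^{1-o(1)}n}$. In particular, $\varepsilon^*(\Gamma_\gamma)=\gamma$.*

*Proof.* Use Algorithm 1 for the upper bound. For the lower bound, round with $q=\lceil2/\varepsilon_0\rceil$ and apply Theorem 6.1. □

# 8 Interpretation and possible uses

## 8.1 Wins, draws, and losses

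Suppose a win is worth $1$, a loss $0$, and a draw a rational amount $d\in[0,1]$. For $\Gamma=\{(1,0),(0,1),(d,d)\}$, the definitions give
$$w(\Gamma)=\min\{|d-1/2|,\ 1-d\}.$$
Exact equilibrium is polynomial at $d=1/2$ and $d=1$, and PPAD-complete at every other value. The case $d=0$ consists of win-lose games. The case $d=1/3$ is the familiar rule of three points for a win and one for a draw. Corollary 5.5 shows that this rule is hard even in symmetric games.

## 8.2 Opposed preferences

Suppose the players rank all outcomes in exactly opposite strict orders. No set of two or more outcomes then has a dominant member, so $\Gamma$ is flat only if it lies on a line. Thus a departure from affine zero-sum utilities at a single outcome makes the class PPAD-complete.

# 9 Limitations and theorem-driven open problems

The bounds concern the worst case over all $\Gamma$-games. Restrictions on the placement of outcomes, such as sparsity, define different problems. Symmetry is treated only for the triple in Corollary 5.5. The degree of the polynomial in a reduction depends on the triple. The conditional constants inherit the unspecified $\varepsilon_0$ from [5]. In particular, we do not determine the exact common-kernel constant asked for in [1, Open Problem 10.3].

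**Open Problem 9.1** (Exact thresholds)**.** Determine $\varepsilon^*(\Gamma)$ for the win-draw-loss family beyond the range of Corollary 7.3.

**Open Problem 9.2** (Two teams)**.** For $k\ge4$, the flat case of Theorem 5.6 includes two teams with at least two members each, whose complexity is studied in [18]. Can these games simulate all bimatrix games with only a constant-factor loss in regret?

# 10 Conclusion

For bimatrix games with a fixed outcome set, tractability is decided by triples. A dominant cell and a zero-sum saddle point account for every polynomial case unless PPAD is solvable in polynomial time. Under ETH for PPAD, these two candidates also give the best polynomial-time approximation for every class up to one absolute constant, and exactly the best for $\Gamma_\gamma$ with small $\gamma$.
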